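# How Far Can DoubleSqueeze Be Improved? Tight Rates under Moment Bounds on the Compression Error

Claude

*Autonomous unpublished manuscript*

## Abstract

DoubleSqueeze (Tang et al., 2019) compresses gradients on both the workers and the parameter server, and compensates for the errors on both sides. On smooth non-convex losses, its analysis charges $T^{-2/3}$ for compression after $T$ rounds and uses only a bound on the residuals. We determine how far this term can be improved when the residuals have a bounded $q$-th moment, $q\ge1$.

With the best constant learning rate and output rule, the worst-case compression term is $\Theta(T^{-m/(m+1)})$. Here $m=\min\{q,2\}$ for losses with Lipschitz gradient, and $m=\min\{q,4\}$ if the Hessian is also Lipschitz. Bounds on higher derivatives do not help DoubleSqueeze further. In particular, the first-moment assumption printed in the original paper gives only $T^{-1/2}$ and no linear speedup, while a fourth moment and a Lipschitz Hessian give $T^{-4/5}$ without changing the training loop.

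We also consider all randomized optimizers that see only the server's messages. When the dimension is unrestricted and compression may depend on the history, their optimal compression terms in the two classes are $T^{-2/3}$ and $T^{-4/5}$, for every $q\ge1$.

## 1 Introduction

Communication often limits the speed of data-parallel training, in which $n$ workers cooperate to solve

$$\min_x\ f(x)=\frac1n\sum_{i=1}^n\mathbb E_{\zeta\sim\mathcal D_i}F(x;\zeta).$$

Error compensation makes heavy compression possible. Each sender keeps the part of its vector that was not transmitted, called the residual, and adds it to its next vector. Tang et al. (2019) use this in both directions. For residuals of size $\epsilon$ and gradient variance $\sigma^2$, they bound the average squared gradient norm of DoubleSqueeze by

$$O\Big(\frac{\sigma}{\sqrt{nT}}+\frac{\epsilon^{2/3}}{T^{2/3}}+\frac1T\Big).\tag{1}$$

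The middle term does not decrease with $n$, so it decides how many workers are useful.

Their Assumption 1 measures the residuals by their first moment, whereas their proof uses the second moment. This leaves two questions. Does (1) hold under the weaker condition? Can a stronger condition, a smoother loss or a better optimizer improve the exponent $2/3$? The table gives the answers, and every entry is tight up to a constant factor.

| Compression term | Lipschitz gradient | Lipschitz gradient and Hessian |
|---|---|---|
| DoubleSqueeze, $1\le q\le2$ | $T^{-q/(q+1)}$ | $T^{-q/(q+1)}$ |
| DoubleSqueeze, $2\le q\le4$ | $T^{-2/3}$ | $T^{-q/(q+1)}$ |
| DoubleSqueeze, $q\ge4$ | $T^{-2/3}$ | $T^{-4/5}$ |
| Best optimizer using the server's messages, $q\ge1$ | $T^{-2/3}$ | $T^{-4/5}$ |

Our contributions are the following.

- **A lower bound for each moment.** Two smooth examples in $\mathbb R^3$ limit DoubleSqueeze for every constant learning rate and every output rule. In the main one, rare large residuals repeatedly move the iterate from the low end of one valley to the high end of another.
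- **A matching upper bound.** Averaging the iterates over windows chosen from the trajectory attains these rates without logarithmic factors. The residuals may be biased and arbitrarily correlated.
- **The limit for other optimizers.** No optimizer using only the server's messages beats the last row. Normalized momentum with gradient transport attains it with only a first moment, so the dependence on $q$ is a cost of the plain SGD update.

**Notations and definitions**

- $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $f^*=\inf f$.
- $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.
- Intervals of rounds consist of integers, and $\langle a\rangle_J=|J|^{-1}\sum_{s\in J}a_s$.
- The error of an output $\hat x$ is $\operatorname{Err}(\hat x)=(\mathbb E\|\nabla f(\hat x)\|)^2$. Our lower bounds therefore also apply to $\mathbb E\|\nabla f(\hat x)\|^2$, which can be infinite when $q<2$.

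## 2 Related Work

### 2.1 Error-Compensated SGD

Seide et al. (2014) introduced error compensation for gradient compression. Stich et al. (2018) and Karimireddy et al. (2019) analyzed it through a virtual sequence, following Mania et al. (2017). Tang et al. (2019) and Zheng et al. (2019) treat two-way compression, and Sahu et al. (2021) treat compressors with bounded absolute error. These three works obtain a non-convex compression term $T^{-2/3}$. This is the best earlier bound we know under an assumption on residual size alone.

Khirirat et al. (2019) use Hessians inside the compensation step, which we leave unchanged. Koloskova et al. (2023) analyze linearly correlated noise generated from independent centered vectors of bounded variance. They show tightness of the noise term for independent and anticorrelated noise on a quadratic.

### 2.2 Lower Bounds

Huang et al. (2022) give minimax bounds for unbiased and contractive compressors. Berg Thomsen et al. (2025, 2026) give tight Lyapunov analyses of error feedback with contractive compressors. In those models the error shrinks with the input, so they do not answer our questions.

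Theorem 3 uses the hard function and random rotations of Carmon et al. (2020). Delaying each new coordinate of that function is an idea of Arjevani et al. (2023). They create the delay with unbiased noise, and we create it with the residual.

### 2.3 Second-Order Smoothness

Fang et al. (2019) show that a Lipschitz Hessian speeds up SGD if the output averages iterates that stay in a small ball. Our output rule builds on that idea, but our proof must handle errors that are neither centered nor bounded. The optimizer in Theorem 4 is NIGT (Cutkosky and Mehta, 2020), which uses the gradient transport of Arnold et al. (2019). Our proof of that theorem adapts the analysis of Cutkosky and Mehta.

## 3 Parallel Error-Compensated Algorithms

### 3.1 Algorithm Description

All residuals start at zero. Round $t=0,\dots,T-1$ has three steps.

- **(Worker: Compress)** Worker $i$ forms $v_t^{(i)}=\nabla F(x_t;\zeta_t^{(i)})+\delta_{t-1}^{(i)}$, sends $Q[v_t^{(i)}]$, and keeps $\delta_t^{(i)}=v_t^{(i)}-Q[v_t^{(i)}]$.
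- **(Server: Compress)** The server forms $v_t=\delta_{t-1}+\frac1n\sum_iQ[v_t^{(i)}]$, broadcasts $g_t=Q[v_t]$, and keeps $\delta_t=v_t-g_t$.
- **(Update)** DoubleSqueeze sets $x_{t+1}=x_t-\gamma g_t$ with a constant $\gamma>0$.

An *output rule* is any randomized map from the messages $g_0,\dots,g_{T-1}$ to a point $\hat x$. An *optimizer* may in addition choose $x_{t+1}$ as any randomized function of $g_0,\dots,g_t$. It cannot change the two compression steps. Our upper bounds use one output rule and one optimizer.

**Local averaging.** Let $L$ and $\rho$ be the Lipschitz constants of the gradient and the Hessian. Let $\kappa\le1/100$ be the absolute constant fixed in Appendix B. Put $x_t=x_0$ for $t<0$ and $x_t=x_T$ for $t>T$. Call an interval $J$ *calm* if

$$\gamma^2\rho^2|J|\,S(J)\le1,\qquad\text{where } S(J)=\min_c\sum_{s\in J}\|x_s-c\|^2 .$$

Let $\tau_t$ be the largest integer $\tau\ge0$ such that $[t-\tau,t+\tau]$ is calm and contained in $[0,T]$. Put $\tau_t=0$ if $t\notin[0,T]$ or $\rho=\infty$. Define

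$$W_t=\max\Big\{\frac{\kappa}{\gamma L},\,\kappa\tau_t\Big\},\qquad k_W(j)=\frac{(W-|j|)_+}{\sum_{i\in\mathbb Z}(W-|i|)_+},\qquad z_t=\sum_jk_{W_t}(j)\,x_{t+j}.\tag{2}$$

The output is uniform on $z_0,\dots,z_{T-1}$. It is computed from the stored iterates and needs no further communication.

**NIGT.** Given $a>0$ and $\beta\in(0,1]$, start from $\bar x_{-1}=\bar x_0=x_0$ and $\bar g_{-1}=0$. With $0/0=0$, set

$$x_t=\bar x_t+\frac{1-\beta}{\beta}(\bar x_t-\bar x_{t-1}),\qquad \bar g_t=(1-\beta)\bar g_{t-1}+\beta g_t,\qquad \bar x_{t+1}=\bar x_t-a\frac{\bar g_t}{\|\bar g_t\|}.\tag{3}$$

The output is uniform on $\bar x_0,\dots,\bar x_{T-1}$.

### 3.2 Compression Options

As in the analysis of Tang et al., only the size of the residuals is constrained. The operator $Q$ may be biased, may differ between nodes, and may depend on the history of the run. We call it *memoryless* if it is one fixed map, applied with fresh independent randomness in each round.

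### 3.3 Mathematical Form of the Messages

Let $\Omega_t=\delta_t+\frac1n\sum_i\delta_t^{(i)}$ and $\xi_t=\nabla f(x_t)-\frac1n\sum_i\nabla F(x_t;\zeta_t^{(i)})$. Adding the residual updates gives the identity of Tang et al.:

$$g_t=\nabla f(x_t)-\xi_t+\Omega_{t-1}-\Omega_t,\qquad \Omega_{-1}=0.\tag{4}$$

## 4 Convergence Analysis

**Assumption 1.**

1. **Smoothness.** $f(x_0)-f^*\le\Delta$, $\nabla f$ is $L$-Lipschitz, and $\nabla^2f$ is $\rho$-Lipschitz. The value $\rho=\infty$ means that no Hessian is assumed.
2. **Bounded variance.** Samples are independent across workers and independent of the past, and $\mathbb E_{\zeta\sim\mathcal D_i}\|\nabla F(x;\zeta)-\nabla f(x)\|^2\le\sigma^2$.
3. **Bounded $q$-th moment.** $\mathbb E\|\delta_t\|^q\le\epsilon^q$ and $\mathbb E\|\delta_t^{(i)}\|^q\le\epsilon^q$ for all $t$ and $i$, where $q\ge1$.

Thus $(\xi_t)$ is a martingale difference sequence with $\mathbb E\|\xi_t\|^2\le\sigma^2/n$, and $\mathbb E\|\Omega_t\|^q\le(2\epsilon)^q$. The assumption printed by Tang et al. corresponds to $q=1$ and $\rho=\infty$.

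We begin with the main lower bound.

**Theorem 1.** There are absolute constants $C_0,C_1,\dots$ with the following property. Let $q\ge1$, $m=\min\{q,4\}$, $\epsilon\in(0,1]$, $\gamma>0$ and $n,T\ge1$, and fix an output rule. Then there is an instance on $\mathbb R^3$ with $\sigma=0$, with $\sup\|\nabla^kf\|\le C_k$ for all $k\ge0$, and with memoryless compression satisfying Assumption 1.3, on which DoubleSqueeze has

$$\operatorname{Err}(\hat x)\gtrsim\begin{cases}\min\big\{1,\ \frac1{\gamma T}+(\gamma\epsilon)^m\big\},&\gamma\le1,\\[2pt] \epsilon^4,&\gamma>1.\end{cases}$$

In particular, if $T\ge\epsilon^{-7}$, then $\operatorname{Err}(\hat x)\gtrsim(\epsilon/T)^{m/(m+1)}$ whatever $\gamma$ is.

The next theorem matches this rate.

**Theorem 2.** Under Assumption 1, run DoubleSqueeze with $1/(LT)\le\gamma\le\kappa/L$.

(a) If $2\le q\le4$ and $\rho<\infty$, the local averages (2) satisfy

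$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(z_t)\|^2\lesssim\frac{\Delta}{\gamma T}+\frac{L\gamma\sigma^2}{n}+L^{4-q}\rho^{q-2}(\gamma\epsilon)^q+\frac{L\gamma\epsilon^2}{T}.$$

(b) If $1\le q\le2$, the output of (2) computed with $\rho=\infty$ satisfies

$$\operatorname{Err}(\hat x)\lesssim\frac{\Delta}{\gamma T}+\frac{L\gamma\sigma^2}{n}+(L\gamma)^{1+2/q}\epsilon^2T^{2/q-1}.$$

For general optimizers, define

$$\mathcal R_T=\min\Big\{\Big(\frac{L\Delta\epsilon}{T}\Big)^{2/3},\ \Big(\frac{\sqrt\rho\,\Delta\epsilon}{T}\Big)^{4/5}\Big\}.$$

**Theorem 3.** Let $\Delta,L,\epsilon>0$ and $\rho\in(0,\infty]$, and let $T$ be sufficiently large in terms of these. For every optimizer there is an instance satisfying Assumption 1, with $\sigma=0$ and all residuals surely bounded by $\epsilon$, on which $\operatorname{Err}(\hat x)\gtrsim\mathcal R_T$. Its dimension grows with $T$, and its server compression depends on the history.

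**Theorem 4.** Under Assumption 1 with $q=1$, and for $T$ sufficiently large in terms of $\Delta,L,\rho,\epsilon,\sigma$, NIGT with suitable $a$ and $\beta$ satisfies

$$\operatorname{Err}(\hat x)\lesssim\sigma\sqrt{\frac{L\Delta}{nT}}+\mathcal R_T+\frac{L\Delta}{T}.$$

Tuning the learning rate now gives the table in Section 1.

**Corollary 5.** Treat $\Delta,L,\rho,\epsilon>0$, $\sigma\ge0$ and $q\ge1$ as constants. Let $m=\min\{q,2\}$ if $\rho=\infty$, and $m=\min\{q,4\}$ otherwise. For large $T$, DoubleSqueeze with $\gamma=\min\{\sqrt{n/T}/\sigma,\ T^{-1/(m+1)}\}$ and local averaging (with $\rho=\infty$ in (2) when $m\le2$) satisfies

$$\operatorname{Err}(\hat x)=O\Big(\frac{\sigma}{\sqrt{nT}}+T^{-m/(m+1)}\Big).$$

For every $n$, every constant learning rate and every output rule, its worst-case error under Assumption 1 is $\Omega(T^{-m/(m+1)})$.

These results have the following consequences.

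- **(Linear speedup)** The worst-case error of tuned DoubleSqueeze is $O(1/\sqrt{nT})$ exactly when $n=O(T^{(m-1)/(m+1)})$. This range is $O(1)$ for $m=1$, $O(T^{1/3})$ for $m=2$, and $O(T^{3/5})$ for $m=4$.
- **(The second moment is needed)** The rate (1) holds for DoubleSqueeze when $q=2$ and fails for every $q<2$. Changing the update to (3) restores it, in the measure $\operatorname{Err}$, for $q=1$.
- **(Averaging is needed)** The instances in Section 5 also show that returning one of the iterates cannot beat $T^{-2/3}$, even with bounded residuals and bounds on all derivatives.

## 5 Examples

This section constructs the runs behind Theorem 1. Every worker holds the same loss $h$ and sends its exact gradient. Only the server compresses, so $n$ plays no role. The loss depends on the first two coordinates $(u,v)$ of $\mathbb R^3$, and we omit the third until it is needed. By translation we may choose the starting point freely.

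### 5.1 Two Valleys and Rare Large Residuals

Let $\gamma\le1$ and $0<\eta\le1/2$. Fix bounded smooth functions $A$ and $B$, with bounded derivatives of all orders, such that $A(s)=s$ on $[-5,5]$, $B=1$ on $(-\infty,1]$, and $B=-1$ on $[\pi-1,\infty)$. Put

$$h(u,v)=A(\eta u)B(v)-\tfrac12\cos2v,\qquad x_0=0,$$

and define

$$\mathcal U=\{|\eta u|\le5,\ \operatorname{dist}(v,\{0,\pi\})\le1\},\qquad \mathcal K=\{|\eta u|\le4,\ \operatorname{dist}(v,\{0,\pi\})\le\pi/4\}.$$

On $\mathcal U$ we have $\nabla h=(\pm\eta,\sin2v)$, with $+$ near $v=0$ and $-$ near $v=\pi$. So the two valleys slope in opposite directions, and $\|\nabla h\|\ge\eta$ on $\mathcal U$.

**The slow run.** Take $\eta^2=\min\{1/4,1/(\gamma T)\}$ and no compression. Then $x_t=(-\gamma\eta t,0)\in\mathcal K$ for all $t\le T$.

**The switching run.** Take

$$\eta^2=\tfrac15(\gamma\epsilon/8)^q,\qquad k=\lceil\pi/\gamma\rceil,\qquad M=\lceil1/(\gamma\eta^2)\rceil .$$

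Then $k/M\le5\eta^2<1$ and $M\gamma\eta^2\le2$. Choose $\alpha\in(0,\pi/4]$ with $k\gamma\sin2\alpha=\pi$. Draw $Z$ uniformly from $\{1,\dots,M\}$. Divide time into phases, where phase $0$ has $M+Z$ rounds and each later phase has $M$ rounds. Call the last $k$ rounds of each phase *active*. Prescribe $x_t=(u_t,v_t)$ as follows.

- In even phases, $u_{t+1}=u_t-\gamma\eta$. Set $v_t=-\alpha$ in active rounds and $v_t=0$ otherwise.
- In odd phases, $u_{t+1}=u_t+\gamma\eta$. Set $v_t=\pi+\alpha$ in active rounds and $v_t=\pi$ otherwise.

Then $\eta u_t\in[-4,0]$, so $x_t\in\mathcal K$ for all $t$.

To see that this is a run of DoubleSqueeze, let $y_0=0$ and $y_{t+1}=y_t-\gamma\nabla h(x_t)$. The first coordinate of $y_t$ is $u_t$. The second changes only in active rounds, moving from $0$ to $\pi$ in even phases and back in odd phases. Hence $x_t=y_t$ in inactive rounds, and $\|x_t-y_t\|\le\pi+\alpha<4$ in active rounds.

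Let the server keep $\delta_t=(x_{t+1}-y_{t+1})/\gamma$ and send the rest of its input. Then $g_t=\nabla h(x_t)+\delta_{t-1}-\delta_t$, which gives $x_t-\gamma g_t=x_{t+1}$. Since $Z$ is uniform modulo $M$, a given round is active with probability at most $k/M$. Therefore

$$\mathbb E\|\delta_t\|^q\le5\eta^2(4/\gamma)^q=(\epsilon/2)^q .$$

The compressor can be made memoryless, because the residual can carry its state. Give $\delta_t$ a third coordinate $c(Z,t)\in(0,\epsilon/2]$, where $c$ is injective. The gradient has no third component, so this number reappears in the next input. Define $Q$ by three cases.

- If the input has third coordinate $0$, draw $Z$ and subtract $\delta_0$.
- If it has third coordinate $c(Z,t-1)$, subtract the corresponding $\delta_t$.
- Otherwise, return the input unchanged.

The $(u,v)$ trajectory is the same as before, and $\mathbb E\|\delta_t\|^q\le\epsilon^q$.

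### 5.2 A Two-Cycle under One-Bit Compression

For any $\gamma>0$, let $r=\frac12\min\{1,\gamma\}\epsilon\le\frac12$ and $b=2r/\gamma\le\epsilon$. Put

$$h(u,v)=-\cos v+\tfrac12\sin u\,(\cos r-\cos v),\qquad x_0=(0,r).$$

The server uses sign compression with a fixed scale in the basis $e_\pm=(\pm1,1)/\sqrt2$:

$$Q[g]=\frac b{\sqrt2}\sum_\pm\operatorname{sign}\langle g,e_\pm\rangle\, e_\pm .$$

Since $\nabla h(0,\pm r)=(0,\pm\sin r)$, the first two rounds are

$$g_0=(0,b),\quad\delta_0=(0,\sin r-b),\quad x_1=(0,-r);\qquad g_1=(0,-b),\quad\delta_1=0,\quad x_2=x_0 .$$

The run is therefore periodic and has $\|\delta_t\|\le\epsilon$. It stays in $\mathcal K=[-\frac12,\frac12]^2$, and every iterate has gradient norm $\sin r$.

The two gradients cancel, yet no nearby point is stationary. Consider $\mathcal U=[-1,1]^2$. If $|v|\ge r/2$, then $|\partial_vh|\ge\frac12\sin(r/2)\ge r^2/12$. If $|v|\le r/2$, then

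$$|\partial_uh|\ge\tfrac12\cos(1)\big(\cos\tfrac r2-\cos r\big)=\cos(1)\sin\tfrac{3r}4\sin\tfrac r4\ge r^2/12 .$$

So $\|\nabla h\|\ge\eta:=r^2/12$ on $\mathcal U$.

## 6 Conclusion

Under a $q$-th moment bound on the residuals, the compression exponent of constant-step DoubleSqueeze is $q/(q+1)$ until it saturates. It saturates at $2/3$ for Lipschitz gradients and at $4/5$ for Lipschitz Hessians. An optimizer reading the same messages can reach these two limits with a first moment alone, and cannot pass them in these classes.

Our lower bounds concern the worst compression allowed by the residual assumption, so a particular compressor may behave better. We leave open the effect of learning-rate schedules on Theorem 1, and whether another optimizer can pass $4/5$ when third derivatives are Lipschitz.

# Supplementary

## A Proof of Theorem 1

Each run in Section 5 stays in a set $\mathcal K$, and $\|\nabla h\|\ge\eta$ on a larger set $\mathcal U$, with $\eta\le1/2$. We must prevent the output rule from guessing a stationary point outside $\mathcal U$.

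Choose a smooth $\psi$ with values in $[0,1]$ that equals $0$ on $\mathcal K$ and $1$ outside $\mathcal U$. It can be taken to be a fixed function of $(\eta u,v)$ in Section 5.1 and of $(u,v)$ in Section 5.2. For $\varphi$ uniform on $[0,2\pi)$, put

$$f_\varphi=h+\psi\sin(u+\varphi).$$

For each order, the derivatives of $f_\varphi$ are bounded by an absolute constant. Wherever $\psi\in\{0,1\}$ we have $\nabla\psi=0$. So the run on $f_\varphi$ equals the run on $h$, and $\hat x$ is independent of $\varphi$.

Fix $x$ and let $Y=\nabla f_\varphi(x)-\nabla h(x)$. Replacing $\varphi$ by $\varphi+\pi$ changes the sign of $Y$, so the triangle inequality gives

$$\mathbb E_\varphi\|\nabla f_\varphi(x)\|\ge\max\{\|\nabla h(x)\|,\ \mathbb E_\varphi\|Y\|\}.$$

On $\mathcal U$ the first entry is at least $\eta$. Outside $\mathcal U$ the second equals $2/\pi\ge\eta$. Hence some fixed $\varphi$ has $\operatorname{Err}(\hat x)\ge\eta^2$.

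For $\gamma\le1$, the three runs give

$$\eta^2=\min\Big\{\frac14,\frac1{\gamma T}\Big\},\qquad \eta^2=\frac15\Big(\frac{\gamma\epsilon}8\Big)^q,\qquad \eta^2=\frac{(\gamma\epsilon)^4}{48^2}.$$

Taking the largest proves the first case. For $\gamma>1$, the two-cycle gives $\epsilon^4/48^2$. Finally, a weighted geometric mean shows that $\max\{1/(\gamma T),(\gamma\epsilon)^m\}\ge(\epsilon/T)^{m/(m+1)}$. For $T\ge\epsilon^{-7}$ we also have $(\epsilon/T)^{m/(m+1)}\le(\epsilon/T)^{1/2}\le\epsilon^4$. ∎

## B Proof of Theorem 2

The proof rests on a deterministic inequality. Write $\phi(r)=\min\{L^2r^2,\rho^2r^4\}$, with $\phi(r)=L^2r^2$ when $\rho=\infty$.

**Lemma 6.** Let $f$ satisfy Assumption 1.1 and let $\gamma\le\kappa/L$. Suppose that $w_0=0$ and

$$x_{t+1}-x_t=-\gamma\nabla f(x_t)+e_t+w_{t+1}-w_t\qquad(0\le t<T).\tag{5}$$

Then the averages (2) satisfy

$$\gamma^2\sum_{t=0}^{T-1}\|\nabla f(z_t)\|^2\lesssim\gamma\Delta+\sum_{t=0}^{T-1}\|e_t\|^2+\gamma^2\sum_{t=0}^{T}\phi(\|w_t\|)+\sum_{t=0}^{T}b_t\|w_t\|^2,$$

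where the weights $b_t\ge0$ depend only on $\gamma L$ and $T$, and $\sum_tb_t\lesssim\gamma L$.

We will show that $z_t$ follows inexact gradient descent, and that its progress pays for the oscillation of $x_t$ around it. Two classical devices are used: solving unstable linear recursions backward in time, and a Vitali covering.

*Proof.* Until $\kappa$ is fixed at the end of Step 3, no constant depends on it.

**Step 0: Preliminaries.** Put $W_*=\kappa/(\gamma L)\ge1$. Extend $w$ by constants, as was done for $x$, and put $e_t=\gamma\nabla f(x_t)$ for $t<0$ and $t\ge T$. Then (5) holds for every integer $t$.

Subintervals of calm intervals are calm. Hence $|\tau_{t+1}-\tau_t|\le1$ and $|W_{t+1}-W_t|\le\kappa$. The denominator of $k_W$ is the piecewise linear interpolation of $W^2$ between integers. So for $W\ge1$,

$$k_W\le1/W,\qquad|k_W(j+1)-k_W(j)|\le1/W^2,\qquad|\partial_Wk_W|\le4/W^2\ \text{ a.e.}\tag{6}$$

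Define $I_t=\{s:|s-t|\le W_t\}$ and $J_t=\{s:|s-t|\le10W_t\}$. For $s\in J_t$ we have $0.9\le W_s/W_t\le1.1$. Let $\Lambda=[-2W_*,T+2W_*]$ and $\Lambda'=[-12W_*,T+12W_*]$. If $W_t>W_*$, then $J_t\subset[0,T]$. Consequently $J_t\subset\Lambda'$ for all $t\in\Lambda$. For any nonnegative sequence $a$,

$$\sum_{t\in\Lambda}\langle a\rangle_{J_t}\lesssim\sum_{s\in\Lambda'}a_s,\qquad\sum_{s\in\Lambda}a_s\lesssim\sum_{t\in\Lambda}\langle a\rangle_{I_t}.\tag{7}$$

Indeed, each $s$ lies in $O(W_s)$ intervals $J_t$, all of length comparable to $W_s$. Each $s\in\Lambda$ lies in $I_t$ for every $t\in\Lambda$ with $|t-s|\le W_s/2$, and there are at least $W_s/2$ such $t$.

Set

$$D_s=\|z_{s+1}-z_s\|^2,\qquad E_s=D_s+\frac{\|x_s-z_s\|^2}{W_s^2},\qquad P_s=\|e_s\|^2+\frac{\|w_s\|^2}{W_s^2},$$

and let $D,E,P$ be their sums over $\Lambda'$. Both $D_s$ and $E_s$ vanish outside $\Lambda$.

Let $J$ be an interval on which $W_s\le|J|$, and let $t\in J$. Writing $x_s-z_t=(x_s-z_s)+(z_s-z_t)$ and using Cauchy–Schwarz gives

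$$S(J)\le\sum_{s\in J}\|x_s-z_t\|^2\le2|J|^2\sum_{s\in J}E_s.\tag{8}$$

Put $V_t=\langle\|x-z_t\|^2\rangle_{J_t}$ and $G_t=\kappa V_t/W_t^2+\langle P\rangle_{J_t}$. By (7) and (8),

$$\sum_{t\in\Lambda}G_t\lesssim\kappa E+P.\tag{9}$$

**Step 1: The gradient is nearly affine on each window.** Fix $t\in\Lambda$. Let $H=\nabla^2f(z_t)$ if $W_t>W_*$, and $H=0$ otherwise. Put $N_s=\nabla f(x_s)-\nabla f(z_t)-H(x_s-z_t)$. We claim that

$$\Big(\gamma\sum_{s\in J_t}\|N_s\|\Big)^2\lesssim\kappa V_t.\tag{10}$$

If $W_t=W_*$, the left side is at most $\gamma^2L^2|J_t|^2V_t\lesssim\kappa^2V_t$.

Otherwise $J_t$ lies in a calm interval of length at least $W_t/\kappa$, so $\gamma^2\rho^2|J_t|S(J_t)\lesssim\kappa$. Jensen's inequality and (6) give $\|z_t-\langle x\rangle_{J_t}\|^2\le S(J_t)/W_t$, and hence $V_t\lesssim S(J_t)/|J_t|$. By Taylor's theorem, the left side of (10) is at most

$$(\gamma\rho|J_t|V_t)^2\lesssim\gamma^2\rho^2|J_t|S(J_t)\,V_t\lesssim\kappa V_t.$$

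**Step 2: The averages descend.** Since each kernel sums to one,

$$z_{t+1}-z_t=\sum_jk_{W_t}(j)(x_{t+1+j}-x_{t+j})+\sum_j\big(k_{W_{t+1}}(j)-k_{W_t}(j)\big)(x_{t+1+j}-z_t).$$

By (6), the second sum has norm $\lesssim\kappa\sqrt{V_t}/W_t$. Substituting (5) in the first sum produces three parts.

- The gradient part is $-\gamma\nabla f(z_t)-\gamma\sum_jk_{W_t}(j)N_{t+j}$, because the linear term averages to zero. By (6) and (10), the remainder has squared norm $\lesssim\kappa V_t/W_t^2$.
- The part containing $e$ has squared norm $\lesssim\langle\|e\|^2\rangle_{J_t}$.
- By summation by parts and (6), the part containing $w$ has squared norm $\lesssim\langle\|w\|^2\rangle_{J_t}/W_t^2$.

Thus $\|z_{t+1}-z_t+\gamma\nabla f(z_t)\|^2\lesssim G_t$. Smoothness and $\gamma L\le1/2$ give

$$\gamma^2\|\nabla f(z_t)\|^2+\tfrac12D_t\le2\gamma\big(f(z_t)-f(z_{t+1})\big)+\|z_{t+1}-z_t+\gamma\nabla f(z_t)\|^2 .$$

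Across $\Lambda$, the averages run from $x_0$ to $x_T$. Summing and using (9), we get

$$\gamma^2\sum_{t\in\Lambda}\|\nabla f(z_t)\|^2+\tfrac12D\le2\gamma\big(f(x_0)-f(x_T)\big)+C(\kappa E+P).\tag{11}$$

**Step 3: Progress controls oscillation.** Fix $t\in\Lambda$. On $J_t$, the sequence $y_s=x_s-w_s$ satisfies

$$y_{s+1}=y_s-\gamma\nabla f(z_t)-\gamma H(y_s+w_s-z_t)+r_s,\qquad r_s=e_s-\gamma N_s .$$

Work in an orthonormal eigenbasis of $\gamma H$. In a coordinate with eigenvalue $\mu\in[-\frac12,\frac12]$, solve

$$p_{s+1}=(1-\mu)p_s-\mu w_s+r_s$$

on $J_t$. Take $p=0$ at the left endpoint if $\mu\ge0$, and at the right endpoint if $\mu<0$. Then $p_s=\sum_jK(s,j)(r_j-\mu w_j)$, where $j$ ranges over $J_t$ without its right endpoint and

$$K(s,j)=\begin{cases}(1-\mu)^{s-1-j}\,\mathbf 1[j<s],&\mu\ge0,\\-(1-\mu)^{s-1-j}\,\mathbf 1[j\ge s],&\mu<0.\end{cases}$$

In both cases $|K|\le1$, and all row and column sums of $|\mu K|$ are at most $1$. So $r$ contributes at most $\sum_j\|r_j\|$ to each $\|p_s\|$. By Schur's test in each coordinate, the contribution of $w$ has $\ell_2(J_t)$ norm at most that of $w$. With (10), the sequence $h=y-p$ therefore satisfies

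$$\langle\|x-h\|^2\rangle_{J_t}\lesssim W_t^2G_t.\tag{12}$$

Each coordinate of $h$ obeys $h_{s+1}=(1-\mu)h_s+\text{const}$ with $1-\mu>0$. Its increments have a constant sign, so it is monotone on $J_t$.

Put $t_\pm=t\pm\lceil4W_t\rceil$. For $s\in I_t\cup\{t_-,t_+\}$, let $\bar h_s=\sum_jk_{W_s}(j)h_{s+j}$. All these windows lie in $J_t$, so (6) and (12) give $\|\bar h_s-z_s\|^2\lesssim W_t^2G_t$.

The windows with $s\in I_t$ lie within $2.1W_t$ of $t$. Those of $t_\pm$ lie on opposite sides of $t$, at distance at least $2.9W_t$. By monotonicity in each coordinate,

$$\|h_s-\bar h_s\|\le\|\bar h_{t_+}-\bar h_{t_-}\|\qquad(s\in I_t).$$

It follows that

$$\langle\|x-z\|^2\rangle_{I_t}\lesssim\|z_{t_+}-z_{t_-}\|^2+W_t^2G_t\lesssim W_t^2\big(\langle D\rangle_{J_t}+G_t\big).$$

Divide by $W_t^2$ and sum over $t$, using (7) and (9). This gives $E\lesssim D+\kappa E+P$. For small $\kappa$, combining it with (11) yields absolute constants $c,C>0$ such that

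$$\gamma^2\sum_{t\in\Lambda}\|\nabla f(z_t)\|^2+cE\le2\gamma\big(f(x_0)-f(x_T)\big)+CP.$$

Since $\|\nabla f\|^2\le2L(f-f^*)$, the values of $e_s$ added in Step 0 contribute at most $26\kappa\gamma\big(\Delta+f(x_T)-f^*\big)$ to $P$. Now fix $\kappa$ small enough that also $26C\kappa\le2$. Then

$$\gamma^2\sum_{t\in\Lambda}\|\nabla f(z_t)\|^2+cE\le4\gamma\Delta+C\sum_{t=0}^{T-1}\|e_t\|^2+C\sum_{s\in\Lambda'}\frac{\|w_s\|^2}{W_s^2}.\tag{13}$$

**Step 4: Short windows are paid for by $E$.** It remains to bound the last sum. Terms with $s<0$ vanish, and those with $s>T$ total $\lesssim\gamma L\|w_T\|^2$. Every term is at most $\gamma^2L^2\|w_s\|^2/\kappa^2$. This finishes the case $\rho=\infty$.

Let $\rho<\infty$. If $\tau_s=\min\{s,T-s\}$, the coefficient of $\|w_s\|^2$ is $\max\{W_*,\kappa\min(s,T-s)\}^{-2}$. These numbers sum over $[0,T]$ to $O(\gamma L)$. Together with the term at $T$ above, they define the weights $b_s$.

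Let $\mathcal A$ be the set of all other $s\in[0,T]$. For $s\in\mathcal A$, put $R_s=\lceil W_s/\kappa\rceil+1$ and $B_s=[s-R_s,s+R_s]$. Since $R_s\ge\tau_s+1$, the interval $B_s$ is not calm. On it, $W\le2\kappa R_s\le|B_s|$, so (8) gives

$$R_s^{-3}\lesssim\gamma^2\rho^2\sum_{j\in B_s}E_j .$$

Go through $\mathcal A$ in order of nondecreasing $R_s$, and keep $s$ if $B_s$ is disjoint from all intervals already kept. Every $t\in\mathcal A$ then has a kept $s$ with $R_t\ge\max\{R_s,|t-s|/2\}$. Since $\kappa$ is now fixed, $W_t\gtrsim R_t$, and so

$$\sum_{t\in\mathcal A}W_t^{-4}\lesssim\sum_{s\text{ kept}}\ \sum_{t\in\mathbb Z}\max\{R_s,|t-s|/2\}^{-4}\lesssim\sum_{s\text{ kept}}R_s^{-3}\lesssim\gamma^2\rho^2E.\tag{14}$$

For any $\theta>0$, Young's inequality and $W_t\ge W_*$ give

$$\frac{\|w_t\|^2}{W_t^2}\le\frac{\theta}{\gamma^2\rho^2W_t^4}+\max\{\theta^{-1},\kappa^{-2}\}\,\gamma^2\phi(\|w_t\|).$$

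Sum this over $\mathcal A$. For a small absolute constant $\theta$, (14) shows that the first terms are absorbed by $cE$ in (13). ∎

**Proof of Theorem 2(a).** Let $\nu_0=0$ and $\nu_{t+1}=(1-\gamma L)\nu_t+\gamma\xi_t$. Orthogonality of martingale differences gives

$$\mathbb E\|\nu_t\|^2\le\frac{\gamma\sigma^2}{Ln}.\tag{15}$$

By (4), the iterates satisfy (5) with $e_t=\gamma L\nu_t$ and $w_t=\gamma\Omega_{t-1}+\nu_t$. We have $\phi(r+r')\le16\phi(r)+16L^2r'^2$. For $2\le q\le4$, a weighted geometric mean gives $\phi(r)\le L^{4-q}\rho^{q-2}r^q$.

Take expectations in Lemma 6 and divide by $\gamma^2T$. The first three terms give the first three terms of the claim. The last gives $O(L\gamma\epsilon^2/T+\sigma^2/(nT))$, and $1/T\le L\gamma$. ∎

**Proof of Theorem 2(b).** Put $\theta=\gamma L$ and $y_t=x_t-\gamma\Omega_{t-1}$, extended by constants outside $[0,T]$. Define

$$X=\gamma^{-1}\Big(\sum_{t=0}^{2T}\|x_t-y_t\|^q\Big)^{1/q},\qquad\text{so that}\qquad\mathbb EX\lesssim\epsilon T^{1/q}.$$

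By (4), for $0\le t<T$,

$$y_{t+1}=y_t-\gamma\nabla f(y_t)+\gamma\xi_t+d_t,\qquad\|d_t\|\le\theta\|x_t-y_t\|.$$

Let $\nu'_0=0$ and $\nu'_{t+1}=(1-\theta)\nu'_t+d_t$. Then $y$ satisfies (5) with $w=\nu+\nu'$ and $e=\theta w$. For $r\in[1,\infty]$, the sequence $((1-\theta)^j)_{j\ge0}$ has $\ell_r$ norm at most $\theta^{-1/r}$. Young's convolution inequality therefore gives

$$\sum_{t\le T}\|\nu'_t\|^2\le\gamma^2\theta^{2/q-1}X^2,\qquad\max_{t\le T}\|\nu'_t\|^2\le\gamma^2\theta^{2/q}X^2 .$$

Let $\bar y$ be the average of $y$ with kernel $k_{W_*}$. Since $W_*\le T$ and $\|k_{W_*}\|_{\ell_r}\le W_*^{1/r-1}$, the same inequality gives

$$\sum_{t=0}^{T-1}\|z_t-\bar y_t\|^2\lesssim\gamma^2\theta^{2/q-1}X^2.$$

Apply Lemma 6 to $y$ with $\rho=\infty$, and pass from $\bar y_t$ to $z_t$ by smoothness. On every sample path,

$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(z_t)\|^2\lesssim\frac{\Delta}{\gamma T}+Y+\frac{\theta^{1+2/q}X^2}{T},\qquad Y=\frac1{\gamma^2T}\sum_{t=0}^T(\theta^2+b_t)\|\nu_t\|^2 .$$

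By (15) and $1/T\le L\gamma$, we have $\mathbb EY\lesssim L\gamma\sigma^2/n$. Taking square roots and then expectations proves the claim. ∎

## C Proof of Theorem 3

We use the following facts from Carmon et al. (2020, Sections 4 and 5). Facts 1–3 also appear in Lemma 2 of Arjevani et al. (2023). For each $N\ge1$ there is a smooth $\Phi:\mathbb R^N\to\mathbb R$ such that:

1. $\|\nabla\Phi\|_\infty\le23$.
2. If $|z_i|\le\frac12$ for all $i\ge j$, then $\partial_i\Phi(z)=0$ for all $i>j$.
3. If $|z_N|<1$, some $i$ has $|z_i|\le1$ and $|\partial_i\Phi(z)|>1$.
4. Let $R=230\sqrt N$ and $\chi(x)=x/\sqrt{1+\|x\|^2/R^2}$. For any $U\in\mathbb R^{d\times N}$ with orthonormal columns $u_i$, the function $\Phi_U(x)=\Phi(U^\top\chi(x))+\|x\|^2/10$ satisfies $\Phi_U(0)-\inf\Phi_U\le12N$. Its gradient and Hessian are $\ell$-Lipschitz for an absolute constant $\ell$.

**Large gradients.** We recall a calculation of Carmon et al. Write $s=\sqrt{1+\|x\|^2/R^2}$, $z=U^\top\chi(x)$ and $\mathcal J(x)=s^{-1}(I-\chi\chi^\top/R^2)$. Then $\nabla\Phi_U(x)=\mathcal J(x)U\nabla\Phi(z)+x/5$, and

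$$|z_N|\le\tfrac12\quad\Longrightarrow\quad\|\nabla\Phi_U(x)\|\ge\tfrac12.\tag{16}$$

Indeed, if $\|x\|\ge R/2$, the norm is at least $23\sqrt N(1-2/\sqrt5)>\frac12$. Otherwise $s\le\sqrt5/2$, and the index $i$ from Fact 3 gives

$$|\langle u_i,\nabla\Phi_U(x)\rangle|\ge s^{-1}\big(1-\tfrac1{20}\big)-s/5>\tfrac12.$$

**The compression.** All workers hold $\Phi_U$ and send exact gradients, and $x_0=0$. Let $K$ be a positive integer with $T<NK$, and regard $\hat x$ as a last query $x_T$. Stage $j$ consists of the rounds $(j-1)K\le t<jK$. In that stage, put

$$p_t=\partial_j\Phi\big(U^\top\chi(x_t)\big)\,\mathcal J(x_t)u_j,\qquad\delta_t=\sum_{t'=(j-1)K}^{t}p_{t'} .$$

Then $\|\delta_t\|\le23K$. The message is $\nabla\Phi_U(x_t)-p_t$, plus the previous stage's final residual in the first round of a stage.

**The optimizer cannot run ahead.** Define an idealized run by replacing $\nabla\Phi_U(x_t)-p_t$ in stage $j$ with

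$$x_t/5+\sum_{i<j}\partial_i\Phi\big(U^\top\chi(x_t)\big)\,\mathcal J(x_t)u_i .$$

Let $\mathcal E_i$ be the event that, in this run, $|\langle u_i,\chi(x_t)\rangle|\le\frac12$ for all $t\le T$ with $t<iK$. On $\bigcap_i\mathcal E_i$, Fact 2 and induction on $t$ show that the two runs coincide, and (16) applies to $\hat x$.

Draw $U$ uniformly at random. Fix $i$, and condition on the optimizer's randomness and on $u_1,\dots,u_{i-1}$. Before round $iK$, the idealized messages depend on $u_i,\dots,u_N$ only through their inner products with the queries made so far.

Apply Gram–Schmidt to these queries, after $u_1,\dots,u_{i-1}$. This produces at most $T+1$ new unit vectors $o_1,o_2,\dots$. Given the inner products with $o_1,\dots,o_{l-1}$, the vector $o_l$ is determined. The conditional law of $(u_i,\dots,u_N)$ is invariant under all orthogonal maps that fix $u_1,\dots,u_{i-1},o_1,\dots,o_{l-1}$. Hence $\mathbb E\langle u_i,o_l\rangle^2\le1/(d-N-T)$.

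The vector $\chi(x_t)$ is parallel to $x_t$ and has norm at most $R$. Markov's inequality therefore gives

$$\mathbb P(\mathcal E_i^c)\le\frac{4R^2(T+1)}{d-N-T}.$$

For large $d$, all the events $\mathcal E_i$ hold together with probability at least $1/2$. So some fixed $U$ has $\mathbb E\|\nabla\Phi_U(\hat x)\|\ge1/4$.

**Scaling.** Let $\eta^2=c\,\mathcal R_T$ for a small absolute constant $c$. Set

$$\lambda=\max\Big\{\frac{\ell\eta}L,\sqrt{\frac{\ell\eta}\rho}\Big\},\qquad N=\Big\lfloor\frac{\Delta}{12\eta\lambda}\Big\rfloor,\qquad K=\Big\lfloor\frac{\epsilon}{23\eta}\Big\rfloor,\qquad f(x)=\eta\lambda\,\Phi_U(x/\lambda).$$

By Fact 4, $f$ satisfies Assumption 1.1. The scaled residuals have norm at most $23K\eta\le\epsilon$. For large $T$ we have $N,K\ge1$, and then $NK\ge\Delta\epsilon/(1104\,\eta^2\lambda)$. Also

$$\eta^2\lambda\le\max\{\ell c^{3/2},\sqrt\ell\,c^{5/4}\}\,\Delta\epsilon/T,$$

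so $NK>T$ when $c$ is small. Thus $\operatorname{Err}(\hat x)\ge\eta^2/16$. ∎

## D Proof of Theorem 4

Let $e_t=\bar g_t-\nabla f(\bar x_t)$, so that $\|e_{-1}\|\le\sqrt{2L\Delta}$. By (3) and (4),

$$e_t=(1-\beta)e_{t-1}+r_t-\beta\xi_t+\beta(\Omega_{t-1}-\Omega_t),$$

where $r_t=(1-\beta)\nabla f(\bar x_{t-1})+\beta\nabla f(x_t)-\nabla f(\bar x_t)$. We have $\bar x_t=(1-\beta)\bar x_{t-1}+\beta x_t$ and $\|\bar x_t-\bar x_{t-1}\|\le a$. Expanding at $\bar x_t$ gives $\|r_t\|\le\min\{2La,\rho a^2/\beta\}$.

When the recursion is unrolled, the residuals contribute

$$-\beta\Omega_t+\beta^2\sum_{s<t}(1-\beta)^{t-1-s}\Omega_s,$$

whose expected norm is at most $4\beta\epsilon$. The sampling noise contributes at most $\sigma\sqrt{\beta/n}$. Smoothness gives

$$f(\bar x_{t+1})\le f(\bar x_t)-a\|\nabla f(\bar x_t)\|+2a\|e_t\|+La^2/2.$$

Summing over $t$, we obtain

$$\mathbb E\|\nabla f(\hat x)\|\lesssim\frac{\Delta}{aT}+\frac{\sqrt{L\Delta}}{\beta T}+La+\min\Big\{\frac{La}\beta,\frac{\rho a^2}{\beta^2}\Big\}+\beta\epsilon+\sigma\sqrt{\frac\beta n}.\tag{17}$$

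Let $\eta^2$ be the right side of Theorem 4, and choose

$$\lambda=\max\{\eta/L,\sqrt{\eta/\rho}\},\qquad\beta=\min\{1,\ \eta/\epsilon,\ n\eta^2/\sigma^2\},\qquad a=\min\{\beta\lambda,\ \eta/L\}.$$

Each of the last four terms of (17) is at most $\eta$. The definition of $\eta$ gives $\eta^2\ge L\Delta/T$, $\lambda\eta^2\ge\Delta\epsilon/T$ and $\eta^4\ge L\Delta\sigma^2/(nT)$. Hence

$$\frac{\Delta}{\beta\lambda T}\le\frac{\Delta}{\lambda T}\Big(1+\frac\epsilon\eta+\frac{\sigma^2}{n\eta^2}\Big)\le3\eta .$$

So the first term of (17) is at most $4\eta$. For large $T$ we have $\lambda\le\sqrt{\Delta/L}$, and then the second is at most $3\eta$. ∎

## E Proof of Corollary 5

A bound on the $q$-th moment implies the same bound on the $m$-th moment. For large $T$, the chosen $\gamma$ lies in $[1/(LT),\kappa/L]$. Apply Theorem 2 with $m$ in place of $q$, using part (b) if $m\le2$ and part (a) otherwise. Since $\gamma^{m+1}T\le1$, for $m\le2$ we have

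$$\gamma^{1+2/m}T^{2/m-1}=\gamma^m(\gamma^{m+1}T)^{2/m-1}\le\gamma^m .$$

In both cases the error is $O\big(1/(\gamma T)+\gamma\sigma^2/n+\gamma^m\big)$, which gives the upper bound.

For the lower bound, note that instances without sampling noise are admissible for every $\sigma$. If $\rho=\infty$ and $q\ge2$, use Theorem 3. Otherwise $m=\min\{q,4\}$. Choose a constant

$$0<a\le\min\{\epsilon,\ \Delta/(2C_0),\ L/C_2,\ \rho/C_3\},$$

and apply Theorem 1 with residual bound $1$ and learning rate $a\gamma$, rescaling the messages given to the output rule by $a$. Replace its loss $f$ by $af$ and its compressor $Q$ by $aQ[\cdot/a]$. With learning rate $\gamma$ the iterates are unchanged, Assumption 1 holds, and the error is multiplied by $a^2$. ∎
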